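# Regularized Gauss-Seidel-type ADMM-Methods for Semialgebraic Convex Optimization Problems with Any Number of Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the direct (Gauss-Seidel) multi-block alternating direction method of multipliers (ADMM) with a constant proximal term, applied to separable convex problems in finite dimensions. For every semialgebraic problem with a KKT point, we show that the iterates converge to a KKT point once the proximal parameter exceeds a problem-dependent threshold. This holds for every penalty parameter and every starting point. The multiplier step is not damped, and no smoothness, strong convexity, rank condition or error bound is needed. The result extends to all polynomially bounded o-minimal structures and is false in every other o-minimal structure. We also construct a convex three-block problem on which every choice of the two parameters fails for some starting point. The proof shows that, for a semialgebraic maximal monotone operator with a zero, the proximal-point method tolerates a sufficiently small, fixed, non-self-adjoint perturbation of its metric.

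## 1 Introduction

The subject of this paper is the problem

$$\min\ \sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad \sum_{i=1}^N A_ix_i=b, \tag{1}$$

where the $f_i:\mathbb R^{n_i}\to(-\infty,+\infty]$ are proper, lower semi-continuous and convex, $A_i\in\mathbb R^{m\times n_i}$, and $b\in\mathbb R^m$. Constraints on single blocks are part of the $f_i$. We abbreviate

$$x:=(x_1,\dots,x_N),\qquad f(x):=\sum_i f_i(x_i),\qquad Ax:=\sum_iA_ix_i .$$

The Gauss-Seidel-type ADMM minimizes the augmented Lagrangian

$$L_A(x,\mu):=f(x)+\langle\mu\mid Ax-b\rangle+\tfrac\beta2\|Ax-b\|^2$$

over one block after the other and then updates the multiplier $\mu$. For $N\ge3$ it can diverge [5]. The simplest conceivable remedy is to add the term $\frac{\beta\gamma}2\|x_i-x_i^k\|^2$ to each subproblem.

For the Jacobi-type method, which updates all blocks in parallel, this remedy works when $\gamma$ is large [3, 6]. Börgens and Kanzow [3] explain why: the regularized Jacobi iteration is a proximal-point method in a transformed scalar product. They observe that the corresponding operator for the Gauss-Seidel iteration is not self-adjoint, and that the proximal-point method can then cycle. They close with the question of whether the regularized Gauss-Seidel method converges for $N>2$.

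We answer this question as follows.

* If (1) is semialgebraic and has a KKT point, there is a $\gamma_0$ such that the method converges to a KKT point for all $\gamma\ge\gamma_0$, all $\beta>0$ and all starting points (Theorem 4.9). This covers every second-order cone or semidefinite program with a KKT point, however degenerate.
* The same statement holds for all problems definable in a given o-minimal structure if and only if the structure is polynomially bounded (Corollary 5.2).
* For general convex problems the answer is negative, even if $\beta$ and $\gamma$ may depend on the problem (Theorem 5.1).

The convergence results for sequential multi-block methods that we know of either change the iteration or assume strong convexity, smoothness, an error bound, or special matrices $A_i$; see Remark 3.2. Semialgebraicity has been used before through the Kurdyka-Łojasiewicz inequality [1, 16]. That approach needs a merit function which decreases along the iterates, and we have none here.

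Our argument is geometric. The missing symmetry adds an error to the usual Fejér inequality, and this error is a small multiple of an area swept by the iterates. We bound the area by induction over the dimension. The induction rests on an inequality which says that a semialgebraic monotone operator cannot sustain arbitrarily slow rotations. We first prove this inequality for configurations of bounded size, and then pass to trajectories of any length by a finiteness principle of Fefferman and Shvartsman [8].

Section 2 collects the tools, and Section 3 states the algorithm and compares it with earlier work. Section 4 contains the convergence proof and Section 5 the counterexamples. Applications and final remarks follow in Sections 6 and 7.

## 2 Definitions and Preliminaries

Write $w=(x,\mu)\in\mathbb R^n$, where $n:=n_1+\dots+n_N+m$. The operator

$$T(w):=\begin{pmatrix}\partial f(x)+A^T\mu\\ b-Ax\end{pmatrix} \tag{2}$$

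is maximal monotone [2]. Its zeros are the *KKT points* of (1).

Given an o-minimal structure on the real field, a set or function is *definable* if it, or its graph, belongs to the structure; see [7]. Sets described by first-order formulas in definable data are definable, so $T$ is definable if $f$ is. Moreover, every definable family of nonempty sets has a definable selection (*definable choice*).

The structure is *polynomially bounded* if every definable function on $(0,\infty)$ grows at most polynomially at infinity. Examples are the semialgebraic sets and the globally subanalytic sets. The latter include the graphs of real-analytic functions restricted to compact balls. In Section 4, the reader may read "semialgebraic" for "definable".

**Theorem 2.1** (Miller [15]). *If an o-minimal structure is not polynomially bounded, then the exponential function is definable. If it is polynomially bounded, then every definable $g:(0,\infty)\to\mathbb R$ either vanishes for large $t$ or satisfies $g(t)/t^\lambda\to c\neq0$ as $t\to\infty$, for some real $\lambda$ and $c$.*

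In the second case, $g(st)$ and $g(t)$ have the same order for each fixed $s>0$. We also need the following consequence.

**Lemma 2.2.** *Let $P,X,R,Y$ be vector-valued functions of $t$, definable in a polynomially bounded structure, and let $a(t)>0$. Suppose that, as $t\to\infty$, we have $\|P(t)\|\,\|Y(t)\|=o(a(t))$ and*

$$\langle P(t)\mid X(st)\rangle+\langle R(t)\mid Y(st)\rangle=o(a(t))\qquad\text{for every }s>0. \tag{3}$$

*Then both $\langle P(t)\mid X(t)\rangle$ and $\langle R(t)\mid Y(t)\rangle$ are $o(a(t))$.*

*Proof.* The germs at infinity of all coordinate functions span a finite-dimensional real vector space. By Theorem 2.1 and elimination of leading terms, it has a basis $g_k\sim t^{\lambda_k}$ with distinct exponents. Write $P=\sum_k g_kP_k$ with constant vectors $P_k$, and likewise for $X,R,Y$. The left-hand side of (3) equals

$$\sum_{k,l}c_{kl}\,g_k(t)g_l(st),\qquad c_{kl}:=\langle P_k\mid X_l\rangle+\langle R_k\mid Y_l\rangle .$$

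Suppose some $c_{kl}$ is nonzero, and let $\lambda$ be the largest $\lambda_k+\lambda_l$ with $c_{kl}\ne0$. After division by $t^\lambda$, the sum tends to $\sum_{\lambda_k+\lambda_l=\lambda}c_{kl}s^{\lambda_l}$. The exponents $\lambda_l$ in this limit are distinct, so it is nonzero for some $s$. Hence $t^\lambda=o(a)$, and so $g_kg_l=o(a)$ whenever $c_{kl}\neq0$.

If $c_{kl}=0$ but $\langle P_k\mid X_l\rangle\ne0$, then $P_k\neq0$ and $Y_l\neq0$. In this case $g_kg_l=O(\|P\|\,\|Y\|)=o(a)$. Thus every term in the expansion of $\langle P\mid X\rangle$ is $o(a)$. The second assertion follows from (3) with $s=1$. □

**Theorem 2.3** (Fefferman and Shvartsman [8, Thm. 1.2]). *For each $n$ there is a constant $c_n\ge1$ with the following property. Let a nonempty compact convex set $\mathcal K_i\subset\mathbb R^n$ be given for each point $i$ of a pseudometric space. If $i\mapsto\mathcal K_i$ has a $1$-Lipschitz selection on every subset of at most $2^n$ points, then it has a $c_n$-Lipschitz selection on the whole space.*

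## 3 Regularized Gauss-Seidel-type ADMM-Method

**Algorithm 3.1.** *(Regularized Gauss-Seidel-type ADMM Method)*

*(S.0) Choose $w^0=(x^0,\mu^0)$ and $\beta,\gamma>0$. Set $k:=0$.*

*(S.1) For $i=1,\dots,N$, compute*

$$x_i^{k+1}:=\operatorname*{arg\,min}_{x_i}\Big\{L_A(x_1^{k+1},\dots,x_{i-1}^{k+1},x_i,x_{i+1}^k,\dots,x_N^k,\mu^k)+\frac{\beta\gamma}2\|x_i-x_i^k\|^2\Big\}.$$

*(S.2) Set $\mu^{k+1}:=\mu^k+\beta(Ax^{k+1}-b)$.*

*(S.3) Increase $k$ by one and return to (S.1).*

The subproblems are strongly convex, so the iterates are uniquely defined.

**Remark 3.2.** The closest earlier results are the following.

(a) The direct multi-block ADMM converges if sufficiently many $f_i$ are strongly convex and $\beta$ is restricted [10, 14]. Hong and Luo [12] replace strong convexity by an error bound and use a sufficiently small multiplier step. Xu and Wang [17] show that no positive relative multiplier step works for all problems.

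(b) Under mere convexity, convergence can be enforced by changing the iteration. Examples are back substitution [11], random block selection [9], and mixtures of Jacobi and Gauss-Seidel updates [18].

(c) The nonconvex theory also applies to convex problems, but it needs a smooth last block and a range condition [16], or a smooth objective and an auxiliary averaged sequence [20]. The recent two-block analysis [13] allows both blocks to be nonsmooth, under a subtransversality condition, which is an error bound.

Let $U$ be the strictly upper block triangular part of $A^TA$. The next lemma is the Gauss-Seidel counterpart of [3, Lem. 4.2].

**Lemma 3.3.** *The iterate $w^{k+1}$ is characterized by*

$$0\in T(w^{k+1})+\begin{pmatrix}\beta(\gamma I-U)&0\\0&\beta^{-1}I\end{pmatrix}(w^{k+1}-w^k). \tag{4}$$

*Proof.* The second row is (S.2). Inserting it into the optimality condition of the $i$-th subproblem gives

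$$0\in\partial f_i(x_i^{k+1})+A_i^T\mu^{k+1}-\beta\sum_{l>i}A_i^TA_l(x_l^{k+1}-x_l^k)+\beta\gamma(x_i^{k+1}-x_i^k).$$

These inclusions form the first row. □

## 4 Convergence Analysis

Throughout this section, we fix a polynomially bounded o-minimal structure. We treat two settings at once.

**(A)** $T$ is a definable maximal monotone operator on $\mathbb R^n$ with $0\in T(0)$. The only *admissible* matrix is $\Lambda=I$.

**(B)** $T$ is given by (2), where $f$ is definable, $b=0$ and $0\in\partial f(0)$. The *admissible* matrices are $\Lambda=\operatorname{diag}(\sigma I,\sigma^{-1}I)$ with $\sigma>0$.

Put $T_\Lambda:=\Lambda^{-1}T\Lambda^{-1}$. For $\eta>0$ and a matrix $Q$, not necessarily symmetric, we study sequences with

$$v^k:=Q(w^{k-1}-w^k)\in\eta\,T_\Lambda(w^k)\quad(k\ge1),\qquad\text{and we write }\varepsilon:=\|Q-I\|. \tag{5}$$

After a translation and a scaling, (4) takes this form. Uniformity in $\Lambda$ will give uniformity in $\beta$.

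### 4.1 An Inequality on the Graph of $T$

By a *measure* we mean a finitely supported probability measure $\nu$ on the pairs $(w,v)$ in the graph of a monotone operator. We write $\mathbb E$ for the expectation and $(\bar w_\nu,\bar v_\nu)$ for the mean. Define

$$e(\nu):=\mathbb E\langle v-\bar v_\nu\mid w-\bar w_\nu\rangle,\qquad p(\nu):=\mathbb E\|v\|^2,$$

$$a(\nu):=\max_{\phi,\psi}\ \big\langle\mathbb E[\phi\,(v-\bar v_\nu)]\ \big|\ \mathbb E[\psi\,(w-\bar w_\nu)]\big\rangle,$$

where $\phi,\psi$ range over the functions on the support with values in $[-1,1]$. For two measures on the same graph, let

$$q(\nu,\pi):=\iint\langle v-v'\mid w-w'\rangle\,d\nu\,d\pi=e(\nu)+e(\pi)+\langle\bar v_\nu-\bar v_\pi\mid\bar w_\nu-\bar w_\pi\rangle\ \ge0. \tag{6}$$

This is the transportation formula of [4]. The integrand is nonnegative, and the case $\pi=\nu$ gives $e(\nu)\ge0$.

For orientation, take a skew linear operator of frequency $\omega$ in the plane, and spread $\nu$ evenly over a circle of radius $r$. Then $e(\nu)=0$ and $a(\nu)$ has order $\omega r^2$, whereas $p(\nu)=\omega^2r^2$ if the circle is centered at $0$. The following inequality therefore restricts slow rotations.

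**Proposition 4.1.** *There is a constant $C_0$ such that, for every admissible $\Lambda$, every finite family of measures $\nu_i$ on $\operatorname{graph}T_\Lambda$ with means $(\bar w_i,\bar v_i)$, and all $\alpha_i\ge0$,*

$$\sum_i\alpha_ia(\nu_i)\le C_0\Big(\max_\xi\sum_i\alpha_i\langle\bar v_i\mid\xi(\bar w_i)\rangle+\sum_i\alpha_i\big(e(\nu_i)+p(\nu_i)\big)\Big). \tag{7}$$

*The maximum is taken over all $1$-Lipschitz maps $\xi:\mathbb R^n\to\mathbb R^n$ with $\xi(0)=0$.*

*Proof.* By Kirszbraun's theorem, we may instead maximize over the tuples $(\xi_i)$ with $\|\xi_i\|\le\|\bar w_i\|$ and $\|\xi_i-\xi_j\|\le\|\bar w_i-\bar w_j\|$. Steps 1–3 prove (7) for families of at most $2^n$ measures. Step 4 removes this restriction.

*Step 1: A definable family of counterexamples.* Fix maximizers $\phi,\psi$ for $a(\nu_i)$, and apply Carathéodory's theorem to the means of $w$, $v$, $\phi v$, $\psi w$, $\phi$, $\psi$, $\langle v\mid w\rangle$ and $\|v\|^2$. This replaces $\nu_i$ by a measure with at most $4n+5$ atoms. The quantities $\bar w_i,\bar v_i,e,p$ are unchanged, and $a$ does not decrease. The families in question are therefore described by a fixed number of real variables.

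Suppose no constant works. After renumbering and scaling the weights, for every $t>0$ there are $\Lambda$, $\nu_i$, $\alpha_i$ such that

$$\alpha_1a(\nu_1)=1\quad\text{and the bracket in (7) is at most }1/t. \tag{8}$$

By definable choice, all these data may be taken to be definable functions of $t$. So may maximizers $\phi,\psi$ for $a(\nu_1)$. We let $t\to\infty$, and "zero" means zero for all large $t$.

Move the measures to $\operatorname{graph}T$ by the map $(w,v)\mapsto(\Lambda^{-1}w,\Lambda v)$. This preserves pairings between $v$- and $w$-vectors, and it makes $q$ meaningful for measures belonging to different values of $t$. The original norms become the mutually dual norms $\|\Lambda(t)w\|$ and $\|\Lambda(t)^{-1}v\|$. We denote both by $|\cdot|$, and (8) holds with respect to them.

Fix $s>0$, and let a prime denote evaluation at $st$. By Theorem 2.1, each definable scalar quantity has the same order as its primed version. In particular, the norms at $t$ and at $st$ are uniformly equivalent.

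*Step 2: We show that $q(\nu_1,\nu_1')=o(a(\nu_1))$.* For an index set $S\ni1$, put

$$\alpha_S:=\sum_{i\in S}\alpha_i,\qquad\nu_S:=\alpha_S^{-1}\sum_{i\in S}\alpha_i\nu_i,$$

and let $(\bar w_S,\bar v_S)$ be the mean of $\nu_S$. Call $S$ *good* if $\alpha_Sq(\nu_S,\nu_S')\to0$. We must show that $\{1\}$ is good. Expanding (6) gives

$$q(\nu,\nu')+q(\pi,\pi')=q(\nu,\pi')+q(\pi,\nu')-\langle\bar v_\nu-\bar v_\pi\mid\bar w_{\nu'}-\bar w_{\pi'}\rangle-\langle\bar v_{\nu'}-\bar v_{\pi'}\mid\bar w_\nu-\bar w_\pi\rangle .$$

Since $q(\pi,\pi')\ge0$, the set $S$ is good if some definable measure $\pi=\pi(t)$ satisfies

$$\alpha_Sq(\nu_S,\pi')\to0,\qquad\alpha_Sq(\pi,\nu_S')\to0,\qquad\alpha_S\,|\bar v_S-\bar v_\pi|\,|\bar w_S-\bar w_\pi|\to0. \tag{9}$$

We approach the index $1$ through nested clusters. Put $r_0:=|\bar w_1|$. Given $r_j$, let

$$S_j:=\{i:\ |\bar w_i-\bar w_1|=o(r_j)\},\qquad r_{j+1}:=\max_{i\in S_j}|\bar w_i-\bar w_1|,$$

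with the convention $S_j:=\{1\}$ if $r_j$ is zero. The sets $S_j$ decrease strictly until they reach $\{1\}$. We claim that

$$\alpha_{S_j}|\bar v_{S_j}|\,r_j\to0. \tag{10}$$

This is trivial if $r_j$ is zero. Otherwise there is a $c>0$ such that the origin and all $\bar w_i$ with $i\notin S_j$ have distance at least $2cr_j$ from $\bar w_1$. Choose $u$ with $|u|=1$ and $\langle\bar v_{S_j}\mid u\rangle=|\bar v_{S_j}|$, and put

$$\xi(w):=\min\big\{cr_j,\ (2cr_j-|w-\bar w_1|)_+\big\}\,u .$$

For large $t$, this map equals $cr_ju$ at the points of the cluster and vanishes at the other points and at $0$. Hence (8) gives (10).

To see that $S_0$ is good, let $\pi$ be the point mass at $(0,0)$. Taking $\xi(w)=w$ in (8) yields

$$\sum_i\alpha_iq(\nu_i,\pi)=\sum_i\alpha_i\big(e(\nu_i)+\langle\bar v_i\mid\bar w_i\rangle\big)\le1/t .$$

All terms of the first sum are nonnegative, so the first two conditions in (9) hold. The third follows from (10) and $|\bar w_{S_0}|\le2r_0$.

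Now suppose that $S_j$ is good, and take $S=S_{j+1}$ and $\pi=\nu_{S_j}$. Then $\alpha_S\nu_S\le\alpha_{S_j}\pi$ as measures, and the integrand of $q$ is nonnegative. This gives the first two conditions in (9). The third follows from $|\bar w_S-\bar w_\pi|\le2r_{j+1}\le 2r_j$ and from (10) for $j$ and $j+1$. By induction, $\{1\}$ is good.

*Step 3: The contradiction.* Write $a:=a(\nu_1)$. With expectations taken under $\nu_1$, put $\phi_0:=\phi-\mathbb E\phi$, $\psi_0:=\psi-\mathbb E\psi$, and

$$V:=\mathbb E[\phi_0v],\quad W:=\mathbb E[\phi_0w],\quad\hat V:=\mathbb E[\psi_0v],\quad\hat W:=\mathbb E[\psi_0w].$$

Then $a=\langle V\mid\hat W\rangle$, and (8) gives $|V|\,|\hat V|\le p(\nu_1)=o(a)$.

In setting (A), integrate $\phi_0\psi_0'\langle v-v'\mid w-w'\rangle$ with respect to $\nu_1\otimes\nu_1'$. The factors $\phi_0,\psi_0'$ have mean zero and modulus at most $2$. Therefore

$$\big|\langle V\mid\hat W'\rangle+\langle W\mid\hat V'\rangle\big|\le4q(\nu_1,\nu_1')=o(a).$$

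Since $s$ was arbitrary, Lemma 2.2 gives $a=o(a)$, which is absurd.

In setting (B), denote primal and dual components by the subscripts $x$ and $\mu$. A graph point satisfies $g:=v_x-A^T\mu\in\partial f(x)$ and $v_\mu=-Ax$. By convexity,

$$0\le f(x')-f(x)-\langle g\mid x'-x\rangle\le\langle g-g'\mid x-x'\rangle=\langle v-v'\mid w-w'\rangle .$$

Multiply the second expression by $\phi_0\psi_0'$ and integrate. Only the term $-\langle g\mid x'\rangle$ survives, and we obtain

$$\big|\langle V_x\mid\hat W_x'\rangle+\langle W_\mu\mid\hat V_\mu'\rangle\big|\le4q(\nu_1,\nu_1')=o(a).$$

Moreover,

$$\|V_x\|\,\|\hat V_\mu\|=(\sigma^{-1}\|V_x\|)(\sigma\|\hat V_\mu\|)\le|V|\,|\hat V|=o(a).$$

By Lemma 2.2, both $\langle V_x\mid\hat W_x\rangle$ and $\langle W_\mu\mid\hat V_\mu\rangle$ are $o(a)$. Interchanging $\phi$ and $\psi$ shows that $\langle\hat W_\mu\mid V_\mu\rangle=o(a)$ as well. Hence $a=\langle V_x\mid\hat W_x\rangle+\langle V_\mu\mid\hat W_\mu\rangle=o(a)$, again a contradiction.

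*Step 4: Arbitrary finite families.* Let $C_*>0$ be a constant for families of at most $2^n$ measures. For an arbitrary family, consider the compact convex sets

$$\mathcal K_i:=\big\{u:\ \|u\|\le\|\bar w_i\|,\ \ \langle\bar v_i\mid u\rangle+e(\nu_i)+p(\nu_i)\ge a(\nu_i)/C_*\big\}$$

and the pseudometric $\|\bar w_i-\bar w_j\|$ on the indices. On a set of at most $2^n$ indices, (7) holds with constant $C_*$ for all weights in the unit simplex. The minimax theorem then gives a single admissible tuple $(\xi_i)$ that works for all these weights. This tuple is a $1$-Lipschitz selection of $i\mapsto\mathcal K_i$.

Theorem 2.3 now gives a $c_n$-Lipschitz selection on all indices. Dividing it by $c_n$ produces an admissible tuple, which proves (7) with $C_0=c_nC_*$. □

### 4.2 The Area of a Trajectory

Fix a sequence satisfying (5). We put $\theta:=10^{-4}$ and assume $\varepsilon\le\theta/(6n)$, so that $\|Q\|\le2$. The letter $C$ denotes constants depending only on $n$ and $C_0$.

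Write $\Delta^k:=w^k-w^{k-1}$. If $\Delta^k=0$, then $v^k=0$, and monotonicity shows that the sequence is constant from then on. We only consider indices before this happens.

An *interval* is a nonempty set $J=(s,t]:=\{s+1,\dots,t\}$ with integers $0\le s<t$. It is a *single step* if $|J|=1$. For a subspace $E$ with orthogonal projection $P_E$, put

$$\Delta(J):=w^t-w^s,\qquad d(J):=\operatorname{diam}\{w^s,\dots,w^t\},\qquad\ell_E(J):=\sum_{k\in J}\|P_E\Delta^k\|.$$

Let $M(J,\rho)$ be the largest number of disjoint subintervals $J'\subset J$ with $d(J')>\rho$. The *area* of $J$ is

$$\Phi(J):=\int_0^\infty M(J,\rho)\,\rho\,d\rho .$$

Cutting an interval $J$ into two intervals is said to *cost* $d(J)^2$. For a partition $\mathcal P$ of an interval into intervals, $\kappa(\mathcal P)$ is the least total cost of producing $\mathcal P$ by successive cuts.

**Lemma 4.2.** *Let $\mathcal P$ be a partition of an interval $L$. Then the following statements hold:*

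*(a) $\frac12d(L)^2\le\Phi(L)\le d(L)\,\ell_{\mathbb R^n}(L)$.*

*(b) $\sum_{J\in\mathcal P}\Phi(J)\le\Phi(L)\le\sum_{J\in\mathcal P}\Phi(J)+\frac12\kappa(\mathcal P)$.*

*(c) $\sum_{J\in\mathcal P}d(J)^2\le d(L)^2+\kappa(\mathcal P)$.*

*(d) For every $1$-Lipschitz map $\xi$,*
$$\Big|\sum_{J\in\mathcal P}\langle\Delta(J)\mid\xi(w^{\max J})\rangle-\langle\Delta(L)\mid\xi(w^{\max L})\rangle\Big|\le\kappa(\mathcal P).$$

*(e) The partition of $L$ into single steps has cost at most $4\Phi(L)$.*

*Proof.* We have $1\le M(L,\rho)\le\ell_{\mathbb R^n}(L)/\rho$ for $\rho<d(L)$, and $M(L,\rho)=0$ otherwise. This gives (a).

For (b)–(d), it suffices to consider one cut of $J$ into consecutive parts $J_1,J_2$. At most one of a family of disjoint subintervals crosses the cut. Hence $M(J,\rho)-M(J_1,\rho)-M(J_2,\rho)$ is $0$ or $1$, and it vanishes for $\rho\ge d(J)$. This gives (b). The sum in (c) grows by at most $d(J)^2$. The sum in (d) changes by $\langle\Delta(J_1)\mid\xi(w^{\max J_1})-\xi(w^{\max J})\rangle$, whose modulus is at most $d(J)^2$.

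For (e), we use the point-removal argument of Young [19]. Start with the single steps. When $j\ge2$ intervals are left, merge two neighbors whose union has the smallest diameter, and call this diameter $\rho_j$. If $\rho<\rho_j$, then $M(L,\rho)\ge\lfloor j/2\rfloor$. So at most $2M(L,\rho)$ of the numbers $\rho_j$ exceed $\rho$. Reversing the merges gives cuts of total cost

$$\sum_j\rho_j^2\le\int_0^\infty2\rho\cdot2M(L,\rho)\,d\rho=4\Phi(L).\qquad\Box$$

The next lemma replaces the Fejér inequality of the self-adjoint theory.

**Lemma 4.3.** *For every $J=(s,t]$ and every $y\in\mathbb R^n$,*

$$\sum_{k\in J}\langle v^k\mid w^k-y\rangle+\frac12\sum_{k\in J}\|\Delta^k\|^2+\frac12\|\Delta(J)\|^2\le\langle Q\Delta(J)\mid y-w^s\rangle+6\varepsilon\Phi(J). \tag{11}$$

*Proof.* Since $v^k=-Q\Delta^k$, the first sum equals

$$\langle Q\Delta(J)\mid y-w^s\rangle-\sum_{k\in J}\langle\Delta^k\mid w^k-w^s\rangle-\sum_{k\in J}\langle\Delta^k\mid(Q-I)^T(w^k-w^s)\rangle .$$

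The middle sum is $\frac12\sum_{k\in J}\|\Delta^k\|^2+\frac12\|\Delta(J)\|^2$. By Lemma 4.2 (a), (d), (e), the last sum has modulus at most $\varepsilon(d(J)^2+4\Phi(J))\le6\varepsilon\Phi(J)$. □

Let $\nu_J$ be the uniform measure on the pairs $(w^k,v^k)$, $k\in J$, and let $(\bar w_J,\bar v_J)$ be its mean. Using (11) with $y=\bar w_J$, we get

$$|J|\,\bar v_J=-Q\Delta(J),\qquad|J|\,e(\nu_J)\le2d(J)\|\Delta(J)\|+6\varepsilon\Phi(J). \tag{12}$$

A Brøndsted-Rockafellar-type argument now gives a point that acts locally like a solution.

**Lemma 4.4.** *Let $L=(s,t]$ and $d(L)\le r$. There are $y\in\mathbb R^n$ and $\delta\ge0$ such that $\|w^k-y\|\le3r$ for $s\le k\le t$, and*

$$\langle v^k\mid w^k-y\rangle\ge-\delta\quad(k\in L),\qquad|J|\,\delta\le12r\|\Delta(J)\|+18\varepsilon\Phi(J)\quad\text{for all intervals }J\subset L. \tag{13}$$

*Proof.* Among the points $(y,z)$ of the closed graph of $\eta T_\Lambda$ with $\|y-w^s\|\le2r$, choose one with minimal $\|z\|$. Put $\delta:=3r\|z\|$. The first part of (13) follows from monotonicity.

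Let $J\subset L$ and $h>r\|\bar v_J\|+e(\nu_J)$. By Minty's theorem, there is a graph point $(\tilde y,\tilde z)$ with $\tilde y+(r^2/h)\tilde z=\bar w_J$. Put $\rho:=\|\bar w_J-\tilde y\|$. Applying (6) to $\nu_J$ and this point gives

$$h\rho^2/r^2\le e(\nu_J)+\rho\|\bar v_J\| .$$

By the choice of $h$, this forces $\rho\le r$. Thus $\|\tilde y-w^s\|\le2r$, and so $r\|z\|\le r\|\tilde z\|=h\rho/r\le h$. Let $h$ decrease to $r\|\bar v_J\|+e(\nu_J)$ and use (12). □

### 4.3 Estimating the Area

By Lemma 4.2 (a), control of the length in all directions gives control of the area. We gain these directions one at a time, refining a partition at each stage.

In the next two lemmas, $E\ne\mathbb R^n$ is a subspace and $P:=I-P_E$. Call an interval $J$ *$r$-separated* if $d(J)\le r$ and some point $y$ satisfies

$$\|w^k-y\|\le3r,\quad\|P(w^k-y)\|\ge\theta r\quad(k\in J),\qquad\sum_{k\in J}|\langle v^k\mid w^k-y\rangle|\le30r^2+42\varepsilon\Phi(J). \tag{14}$$

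**Lemma 4.5.** *Every interval $L_0$ has a partition $\mathcal P$, with numbers $r_J\in[d(J),d(L_0)]$, such that each $J\in\mathcal P$ is a single step or is $r_J$-separated, and*

$$\kappa(\mathcal P)+\sum_{J\in\mathcal P}r_J^2\le C\big(d(L_0)^2+d(L_0)\ell_E(L_0)+\varepsilon\Phi(L_0)\big).$$

*Proof.* We work in rounds $j=0,1,\dots$, with $r_j:=2^{-j}d(L_0)$. In round $j$, certain disjoint intervals of diameter at most $r_j$ are *active*. In round $0$, only $L_0$ is active. Each active interval is cut into *final* pieces, which enter $\mathcal P$ with $r_J:=r_j$, and pieces that are active in the next round.

*The cuts.* Let $L=(s,t]$ be active and $r:=r_j$. Take $y,\delta$ from Lemma 4.4 and put $h_k:=\|P(w^k-y)\|$. A *run* is a maximal set $\{k_1,\dots,k_2\}\subset\{s,\dots,t\}$ of consecutive indices with $h_k>\theta r$. It is *large* if it contains an index with $h_k>r/8$.

For each large run, declare $\{k_1,\dots,k_2\}\cap L$ and $\{k_2+1\}\cap L$ final, omitting empty sets. The second set is a single step. The first set $J$ is $r$-separated, since (11) and (13) give

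$$\sum_{k\in J}|\langle v^k\mid w^k-y\rangle|\le\sum_{k\in J}\langle v^k\mid w^k-y\rangle+2|J|\delta\le30r^2+42\varepsilon\Phi(J).$$

Let $l$ be the number of large runs containing neither $s$ nor $t$. The remaining indices of $L$ form at most $l+3$ intervals, and each such index satisfies $h_{k-1},h_k\le r/8$. Cut these intervals from left to right. Alternately remove the longest, possibly empty, initial piece with $\ell_E\le r/4$, and then one single step. The single steps are final. The other pieces have diameter at most $r/2$ and become active.

Each such piece, together with the step following it, has $\ell_E>r/4$. Hence $L$ produces at most $3+l+4\ell_E(L)/r$ active pieces, and at most $7+3l+8\ell_E(L)/r$ pieces altogether. The process stops once $r_j$ is smaller than every $\|\Delta^k\|$, $k\in L_0$.

*The number of large runs.* Consider one of the $l$ interior large runs and put $J:=(k_1-1,k_2+1]$. Since $h_{k_1-1},h_{k_2+1}\le\theta r$, we have $\|\Delta(J)\|\le2\theta r+\ell_E(J)$. Choose $k_*$ in the run with $h_{k_*}>r/8$, and put $J':=(k_1-1,k_*]$. Then

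$$\|\Delta(J')\|\ge(\tfrac18-\theta)r,\qquad\langle Q\Delta(J')\mid y-w^{k_1-1}\rangle\le\theta r^2+3r\ell_E(J)+3\varepsilon r^2 .$$

Apply (11) to $J'$. Its first sum is at least $-|J|\delta$, and we bound $|J|\delta$ by (13). Since $\varepsilon\le\theta$, this gives

$$\tfrac12(\tfrac18-\theta)^2r^2\le28\theta r^2+15r\ell_E(J)+24\varepsilon\Phi(J),$$

and therefore

$$r^2/200\le15r\ell_E(J)+24\varepsilon\Phi(J). \tag{15}$$

*Summation.* For an active interval $L$, put $B_L:=lr^2+r\ell_E(L)$. The intervals $J$ in (15) consist of final pieces, so they are disjoint even across different rounds. The active intervals of one round are disjoint, and $\sum_jr_j=2d(L_0)$. Using Lemma 4.2 (b), the sum over all rounds satisfies

$$\sum_LB_L\le C\big(d(L_0)\ell_E(L_0)+\varepsilon\Phi(L_0)\big).$$

Let $X_j$ be $r_j^2$ times the number of active intervals in round $j$. Our count gives

$$X_{j+1}\le\tfrac34X_j+\sum_{L\text{ in round }j}B_L,\qquad\text{hence}\qquad\sum_jX_j\le4d(L_0)^2+4\sum_LB_L .$$

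Each piece created in round $j$ contributes at most $r_j^2$ to the cost and at most $r_j^2$ to $\sum r_J^2$. So each of these two quantities is at most $7\sum_jX_j+8\sum_LB_L$. □

**Lemma 4.6.** *If $J$ is $r$-separated, or is a single step with $d(J)\le r$, then there is a subspace $E'\supsetneq E$ with*

$$r\,\ell_{E'}(J)\le C\big(r\,\ell_E(J)+r^2+\varepsilon\Phi(J)+|J|\,a(\nu_J)\big).$$

*Proof.* For a single step, take $E'=\mathbb R^n$. Otherwise, let $y$ be as in (14), and take expectations under $\nu_J$. Some vector $b_0$ of an orthonormal basis of $E^\perp$ satisfies $\mathbb E|\langle w-y\mid b_0\rangle|\ge\theta r/n$. Put

$$\psi:=\operatorname{sign}\langle w-y\mid b_0\rangle,\qquad u:=\mathbb E[\psi\,(w-y)].$$

Then $\|u\|\le3r$ and $\|Pu\|\ge\theta r/n$. We split

$$u=u_0+(\mathbb E\psi)(\bar w_J-y),\qquad u_0:=\mathbb E[\psi\,(w-\bar w_J)].$$

The definition of $a$ and (12) give

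$$\sum_{k\in J}|\langle v^k\mid u_0\rangle|\le|J|\,a(\nu_J)+2r^2 .$$

By (6), the numbers $\langle v^k-\bar v_J\mid w^k-\bar w_J\rangle$ are at least $-e(\nu_J)$, and their mean is $e(\nu_J)$. Hence

$$\sum_{k\in J}|\langle v^k\mid w^k-\bar w_J\rangle|\le3|J|\,e(\nu_J)+2r^2\le8r^2+18\varepsilon\Phi(J).$$

Together with (14), this bounds $\sum_{k\in J}|\langle v^k\mid\bar w_J-y\rangle|$. Altogether,

$$\sum_{k\in J}|\langle v^k\mid u\rangle|\le|J|\,a(\nu_J)+40r^2+60\varepsilon\Phi(J). \tag{16}$$

Now put $g:=PQ^Tu$ and $E':=E+\mathbb Rg$. We have $\|g\|\ge\theta r/n-3\varepsilon r\ge\theta r/(2n)$. Furthermore,

$$|\langle\Delta^k\mid g\rangle|\le|\langle v^k\mid u\rangle|+6r\|P_E\Delta^k\|,\qquad\|P_{E'}\Delta^k\|\le\|P_E\Delta^k\|+\frac{|\langle\Delta^k\mid g\rangle|}{\|g\|}.$$

Sum over $k\in J$ and use (16). □

**Proposition 4.7.** *There are $\varepsilon_1,C_1>0$, depending only on $n$ and $C_0$, such that $\varepsilon\le\varepsilon_1$ implies, for every $K$,*

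$$\Phi((0,K])\le C_1\big(D^2+\Sigma/\eta\big),\qquad\text{where }D:=\max_{0\le k\le K}\|w^k\|,\quad\Sigma:=\sum_{k=1}^K\|\Delta^k\|^2 .$$

*Proof.* Write $\Phi:=\Phi((0,K])$. We construct partitions $\mathcal P_0,\dots,\mathcal P_n$ of $(0,K]$, in which each $J\in\mathcal P_j$ carries a subspace $E_J$ of dimension at least $j$. We keep track of

$$H_j:=D^2+\kappa(\mathcal P_j)+\sum_{J\in\mathcal P_j}d(J)\,\ell_{E_J}(J).$$

Start with the trivial partition and the zero subspace, so that $H_0=D^2$. To obtain $\mathcal P_{j+1}$, apply Lemma 4.5 to each $J\in\mathcal P_j$ with $E_J\neq\mathbb R^n$, and give the pieces the subspaces from Lemma 4.6. Intervals with $E_J=\mathbb R^n$ are kept.

By Lemma 4.2 (c), $\sum_{J\in\mathcal P_j}d(J)^2\le4H_j$. Lemmas 4.2, 4.5 and 4.6 therefore give

$$\kappa(\mathcal P_{j+1})+\sum_{J\in\mathcal P_{j+1}}d(J)^2\le C(H_j+\varepsilon\Phi), \tag{17}$$

$$H_{j+1}\le C\Big(H_j+\varepsilon\Phi+\sum_{J\in\mathcal P_{j+1}}|J|\,a(\nu_J)\Big). \tag{18}$$

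We bound the last sum by Proposition 4.1 with the weights $|J|$. The measures $\nu_J$ live on the graph of $\eta T_\Lambda$. By homogeneity, (7) holds for them with $p/\eta$ in place of $p$.

Let $\xi$ be $1$-Lipschitz with $\xi(0)=0$. Then $Q^T\xi$ is $2$-Lipschitz. Using (12), replacing $\bar w_J$ by $w^{\max J}$, and applying Lemma 4.2 (d), we find

$$\sum_J|J|\langle\bar v_J\mid\xi(\bar w_J)\rangle=-\sum_J\langle\Delta(J)\mid Q^T\xi(\bar w_J)\rangle\le2\sum_Jd(J)^2+2\kappa(\mathcal P_{j+1})+4D^2 .$$

By (12) and $\|v^k\|\le2\|\Delta^k\|$, we also have

$$\sum_J|J|\,e(\nu_J)\le2\sum_Jd(J)^2+6\varepsilon\Phi,\qquad\sum_J|J|\,p(\nu_J)\le4\Sigma .$$

Inserting these bounds and (17) into (18) yields $H_{j+1}\le C(H_j+\varepsilon\Phi+\Sigma/\eta)$.

After $n$ stages, all subspaces equal $\mathbb R^n$. Lemma 4.2 (a), (b) then give

$$\Phi\le H_n\le C(D^2+\varepsilon\Phi+\Sigma/\eta).$$

Since $\Phi$ is finite, the term $C\varepsilon\Phi$ can be absorbed when $\varepsilon$ is small. □

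### 4.4 Convergence Theorems

**Theorem 4.8.** *In setting (A) or (B), there is a $c>0$, depending only on $T$, with the following property. Let $\Lambda$ be admissible, $\eta>0$ and $\|Q-I\|\le c\min\{1,\eta\}$. Then every sequence satisfying (5) converges to a zero of $T_\Lambda$, and*

$$\sup_k\|w^k\|\le6\|w^0\|,\qquad\sum_{k\ge1}\|\Delta^k\|^2\le10\|w^0\|^2,\qquad\sum_{k\ge1}\langle v^k\mid w^k\rangle\le5\|w^0\|^2 .$$

*Proof.* Take $c:=\min\{\theta/(6n),\varepsilon_1,1/(270C_1)\}$. Let $y$ be a zero of $T_\Lambda$ and $J=(s,t]$. Since $\langle Q\Delta(J)\mid y-w^s\rangle\le\frac14\|\Delta(J)\|^2+4\|w^s-y\|^2$, inequality (11) gives

$$\sum_{k\in J}\langle v^k\mid w^k-y\rangle+\frac12\sum_{k\in J}\|\Delta^k\|^2+\frac14\|w^t-w^s\|^2\le4\|w^s-y\|^2+6\varepsilon\Phi(J). \tag{19}$$

All terms on the left are nonnegative.

Fix $K$ and put $B:=4\|w^0\|^2+6\varepsilon\Phi((0,K])$. Using (19) with $y=0$, $s=0$ and $t\le K$, we obtain $\Sigma\le2B$ and $D\le\frac52\sqrt B$. By Proposition 4.7,

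$$6\varepsilon\Phi((0,K])\le6cC_1(D^2+\Sigma)\le54cC_1B\le B/5 .$$

Hence $B\le5\|w^0\|^2$. As $K$ was arbitrary, the three estimates follow.

If the sequence is eventually constant, its limit is a zero. Otherwise, it is bounded and $v^k\to0$, so it has a cluster point $y$ which is a zero of $T_\Lambda$. By Proposition 4.7, the nondecreasing sequence $\Phi((0,K])$ is bounded. Lemma 4.2 (b) then shows that $\sup_{t>s}\Phi((s,t])\to0$ as $s\to\infty$. Apply (19) with this $y$, along indices $s$ for which $w^s\to y$. It follows that the whole sequence converges to $y$. □

In setting (A), this is a convergence theorem for the proximal-point method with a non-self-adjoint metric. Some bound on the asymmetry is needed by [3, Example 4.8]. The factor $\eta$ is needed too: if $T$ is the rotation of the plane by a right angle and $Q=I-\frac\eta2T$, then each iteration is a nontrivial rotation.

We come to the main result. Put $\|w\|_{\beta,\gamma}^2:=\beta\gamma\|x\|^2+\beta^{-1}\|\mu\|^2$.

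**Theorem 4.9.** *Suppose that $f_1,\dots,f_N$ are semialgebraic or, more generally, definable in a polynomially bounded o-minimal structure. Let (1) have a KKT point $w^*=(x^*,\mu^*)$. Then there is a $\gamma_0>0$ such that, for all $\gamma\ge\gamma_0$, all $\beta>0$ and all $w^0$, Algorithm 3.1 has the following properties:*

*(a) The sequence $\{w^k\}$ converges to a KKT point of (1).*

*(b) With $R:=\|w^0-w^*\|_{\beta,\gamma}$, we have $\|w^k-w^*\|_{\beta,\gamma}\le6R$ for all $k$, and $\sum_k\|w^{k+1}-w^k\|_{\beta,\gamma}^2\le10R^2$.*

*(c) We have $f(x^k)\to f(x^*)$.*

*(d) The averages $\hat x^K:=\frac1K\sum_{k=1}^Kx^k$ satisfy $|f(\hat x^K)-f(x^*)|+\|A\hat x^K-b\|=O(1/K)$.*

*Proof.* Put $\tilde f(x):=f(x^*+x)+\langle\mu^*\mid Ax\rangle-f(x^*)$. Then $\tilde f\ge0=\tilde f(0)$, and $T(w^*+\cdot)$ is the operator of setting (B) for $\tilde f$.

Choose $\sigma^2:=\beta\sqrt\gamma$ and multiply (4) by $\Lambda^{-1}$. The sequence $\Lambda(w^k-w^*)$ then satisfies (5) with

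$$\eta=\gamma^{-1/2},\qquad Q=\operatorname{diag}(I-U/\gamma,\ I),\qquad\varepsilon=\|U\|/\gamma .$$

Thus Theorem 4.8 applies whenever $\gamma\ge\gamma_0:=\max\{1,\|U\|^2/c^2\}$. The constant $c$ does not depend on $\sigma$, so $\gamma_0$ does not depend on $\beta$. Since $\|\Lambda w\|^2=\eta\|w\|_{\beta,\gamma}^2$, we obtain (a) and (b).

For $g\in\partial\tilde f(x)$ we have $\tilde f(x)\le\langle g\mid x\rangle$. The third estimate of Theorem 4.8 therefore gives

$$\sum_{k\ge1}\big(f(x^k)-f(x^*)+\langle\mu^*\mid Ax^k-b\rangle\big)=\sum_{k\ge1}\tilde f(x^k-x^*)\le5R^2 .$$

As $Ax^k\to b$, this proves (c). By convexity, $0\le\tilde f(\hat x^K-x^*)\le5R^2/K$. Finally, $A\hat x^K-b=(\mu^K-\mu^0)/(\beta K)$, and (d) follows. □

## 5 Counterexamples

We now show that polynomial boundedness cannot be dropped. Identify $\mathbb C$ with $\mathbb R^2$, and consider the following problem with the three blocks $x_1\in\mathbb C$, $x_2\in\mathbb C$ and $(x_3,y)\in\mathbb C^2$:

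$$\min\ f_3(x_3,y)\quad\text{s.t.}\quad a_1x_1+a_2x_2+a_3x_3=0,\quad y=0. \tag{20}$$

Here $a_1:=(1,0)^T$, $a_2:=(\mathrm i,1)^T$ and $a_3:=-a_1-a_2$.

We say that a pair $(\beta,\gamma)$ *fails* if, for some starting point, the residual $\|Ax^k-b\|$ of Algorithm 3.1 is a positive constant. As in [17, Thm. 3.2], a continuity argument will produce a rotating orbit. Here a single nonlinear function has to serve for an unbounded set of parameters.

**Theorem 5.1.** *For each of the following statements, there is a convex Lipschitz function $f_3:\mathbb C^2\to\mathbb R$ such that the origin is a KKT point of (20) and the statement holds.*

*(a) The function $f_3$ is definable in the real field with exponentiation, and there is a $\gamma_1>0$ such that every pair $\beta,\gamma>0$ with $1+\gamma\ge\gamma_1\beta^4$ fails.*

*(b) Every pair $\beta,\gamma>0$ fails.*

*Proof. Step 1: The function.* For $0<\tau\le1/3$, put

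$$\delta(\tau):=\tau^{5/4}\ \text{ in case (a)},\qquad\delta(\tau):=\tau^{1+\frac14\sin\log\log(1/\tau)}\ \text{ in case (b)}.$$

In both cases $\delta$ is increasing, and $\tau\delta'/\delta$ and $\tau^2\delta''/\delta$ are bounded. With $\vartheta(t):=1/\log(1/t)$, define on $\mathbb C^2$

$$H(g):=\sup_{0<t\le e^{-3}}\Big\{t\,|g_1+\vartheta(t)g_2|-\tfrac12t^2\delta(\vartheta(t))\Big\},\qquad f_3(\xi):=\max_{\|g\|\le1}\big\{\langle g\mid\xi\rangle-H(g)\big\}. \tag{21}$$

The function $f_3$ is convex, Lipschitz, and invariant under multiplication by complex numbers of modulus one. In case (a) it is definable from the exponential function. Since $H\ge0=H(0)$, we have $f_3\ge0=f_3(0)$, so the origin is a KKT point.

We will use the following criterion. Suppose that $\|g\|\le1$, that the supremum in (21) is attained at $t=\rho$, and that $g_1+\vartheta(\rho)g_2$ is real and positive. Then $\xi:=\rho\,(1,\vartheta(\rho))$ belongs to $\partial H(g)$, and hence $g\in\partial f_3(\xi)$.

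*Step 2: Rotating solutions.* We look for a solution of (4) of the form $w^k=e^{-\mathrm ik\omega}w$ with $\omega>0$. Put $z:=1-e^{\mathrm i\omega}$ and $\Gamma:=1+\gamma$. From now on, $O$ and $o$ refer to the limit $\Gamma^{3/2}\omega\to0$, uniformly in $\beta$ and $\gamma$.

Since $w^{k+1}-w^k=zw^{k+1}$, inclusion (4) reduces to

$$\mu=\beta Ax/z,\qquad0\in\partial f(x)+\beta\big(z^{-1}A^*A+z(\gamma I-U)\big)x. \tag{22}$$

Let $G:=(a_j^*a_l)_{j,l=1}^3$, let $U_0$ be its strictly upper triangular part, and let $\mathbf 1:=(1,1,1)^T$. Then $G\mathbf 1=0$ and $\mathbf 1^TU_0\mathbf 1=-3+\mathrm i$. The leading $2\times2$ block of $G$ is invertible. Hence there is a vector $X=\mathbf 1+O(\Gamma\omega^2)$ with $X_3=1$ such that

$$\big(z^{-1}G+z(\gamma I-U_0)\big)X=(0,0,Z)^T$$

for some $Z\in\mathbb C$. The corresponding coefficient of the coordinate $y$ is $Y:=z^{-1}+\gamma z$. Multiplying by $\mathbf 1^T$ and using $z=-\mathrm i\omega+O(\omega^2)$, we get

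$$Z=z\big(3\Gamma-\mathrm i+O(\Gamma^2\omega^2)\big)=-\omega-3\mathrm i\Gamma\omega+O(\Gamma\omega^2),\qquad Y=\mathrm i/\omega+O(1).$$

Define

$$\tau:=\Big(-\frac{\operatorname{Im}Z}{\operatorname{Im}Y}\Big)^{1/2}=\sqrt{3\Gamma}\,\omega\,(1+o(1)),\qquad R:=-(Z+\tau^2Y),\qquad\rho:=e^{-1/\tau}.$$

These quantities depend continuously on $\omega$. By the choice of $\tau$, the number $R$ is real, and $R=\omega(1+o(1))>0$.

Take $(x_1,x_2,x_3):=\rho X$ and $y:=\rho\tau$. Then (22) holds provided that

$$g:=-\beta\rho\,(Z,\tau Y)\in\partial f_3\big(\rho\,(1,\tau)\big). \tag{23}$$

We have $\vartheta(\rho)=\tau$ and $g_1+\tau g_2=\beta\rho R>0$. It remains to choose $\omega$ so that the supremum in (21) is attained at $t=\rho$ and $\|g\|\le1$.

*Step 3: The maximizer.* Substitute $t=\rho u$, and put

$$\chi(u):=\frac{\vartheta(\rho u)}\tau=\frac1{1-\tau\log u},\qquad\zeta:=\frac{\tau^2Y}R,\qquad\lambda:=\frac{\delta(\tau)}{\beta R}.$$

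The expression maximized in (21) becomes $\beta R\rho^2\Psi(u)$, where

$$\Psi(u)=u\,\big|1-\zeta(\chi(u)-1)\big|-\frac\lambda2u^2\,\frac{\delta(\tau\chi(u))}{\delta(\tau)} .$$

Note that $\zeta=O(\Gamma)$, so $\zeta\tau=o(1)$. Since $\chi-1=\tau\chi\log u$ and $\tau\chi\le1/3$, we have on the whole domain

$$|\zeta(\chi-1)|\le o(1)\,|\log u|\,(1+|\log u|).$$

Suppose that $\lambda\in[\frac12,2]$. Then the following estimates hold.

* For $u\le\frac1{10}$, we have $\Psi(u)\le\frac1{10}+o(1)$.
* For $u\ge10$, we have $\Psi(u)\le u+o(1)u^2-u^2/4<0$, because $\delta$ is increasing.
* On $[\frac1{10},10]$, the difference between $\Psi$ and $u-\lambda u^2/2$ is $o(1)$ in the $C^2$-norm. Here we use that $\chi-1$ and its first two derivatives are $O(\tau)$, together with the bounds on $\delta'$ and $\delta''$.

The maximum of $u-\lambda u^2/2$ is at least $\frac14$. So $\Psi$ has a unique global maximizer $u(\omega)=1/\lambda+o(1)$, which depends continuously on $\omega$.

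Moreover, $\lambda\ge\frac12$ implies $\beta=O(1/\omega)$. Hence

$$\|g\|=O(\beta\sqrt\Gamma\rho)=O(\tau^{-2}e^{-1/\tau})=o(1).$$

*Step 4: The choice of $\omega$.* We have

$$\lambda=(1+o(1))\,\lambda_0(\tau),\qquad\lambda_0(\tau):=\frac{\sqrt{3\Gamma}}\beta\cdot\frac{\delta(\tau)}\tau .$$

Choose $\tau_0>0$, independent of $\beta$ and $\gamma$, so small that all the preceding estimates apply while $\tau$ ranges over $(0,\tau_0/\Gamma]$.

Suppose that $\lambda_0$ takes a value at most $\frac13$ and a value at least $3$ on this range. Then there is an interval of frequencies on which $\lambda$ stays in $[\frac12,2]$ and takes both endpoint values. By the intermediate value theorem, $u(\omega)=1$ for some $\omega$ in this interval, and (23) follows. The resulting orbit has constant residual $\|Ax\|\ge\rho\tau>0$.

In case (a), $\lambda_0(\tau)\to0$ as $\tau\to0$, and $\lambda_0(\tau_0/\Gamma)\ge3$ as soon as $\Gamma\ge9\beta^4/\tau_0$. In case (b), $\delta(\tau)/\tau$ has lower limit $0$ and upper limit $+\infty$ as $\tau\to0$. So the supposition holds for all $\beta,\gamma>0$. □

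**Corollary 5.2.** *For an o-minimal structure on the real field, the following statements are equivalent:*

*(a) The structure is polynomially bounded.*

*(b) For every definable problem (1) with a KKT point, there is a $\gamma_0$ such that Algorithm 3.1 converges to a KKT point for all $\gamma\ge\gamma_0$, all $\beta>0$ and all starting points.*

*(c) Statement (b) holds with $\beta$ fixed to $1$.*

*Proof.* Theorem 4.9 shows that (a) implies (b), and (b) clearly implies (c). If (a) fails, the exponential function is definable by Theorem 2.1. Then Theorem 5.1 (a) contradicts (c). □

**Remark 5.3.** In contrast to the Jacobi case [3], the threshold $\gamma_0$ cannot depend on $A$ alone. Given $\beta$ and $\gamma$, take any sufficiently small $\omega$ in Step 2, and put $\xi_0:=\rho(1,\tau)$. Since $g^*\xi_0>0$, the convex quadratic function $f_3(\xi):=|g^*\xi|^2/(2g^*\xi_0)$ satisfies (23). So $(\beta,\gamma)$ fails for this objective.

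## 6 Applications

The semidefinite and second-order cones, the nuclear norm, the $\ell^p$-norms with rational $p\geq1$, and convex polynomials are all semialgebraic. Theorem 4.9 therefore applies to any problem built from these ingredients that has a KKT point, with any number of blocks. A typical example is

$$\min\ \|X\|_*+\lambda\|Y\|_1\quad\text{s.t.}\quad X+Y+Z=B,\quad\|Z\|_F\le\delta,$$

in which none of the three blocks is smooth or strongly convex. For conic programs, neither strict complementarity nor nondegeneracy is required.

The proof of Theorem 4.9 uses nothing about $U$ except that it is a fixed matrix. It thus also covers the linearized method, in which $\gamma\|x_i-x_i^k\|^2$ is replaced by $\gamma\|x_i-x_i^k\|^2-\|A_i(x_i-x_i^k)\|^2$. This adds the diagonal blocks $A_i^TA_i$ to $U$, and each subproblem becomes one evaluation of the proximal map of $f_i$.

The logistic and exponential losses are not definable in a polynomially bounded structure. They are covered if the threshold may also depend on $\beta$ and on the starting region.

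**Corollary 6.1.** *Suppose that each $f_i$ is the sum of a semialgebraic function and a real-analytic function on $\mathbb R^{n_i}$, and that (1) has a KKT point. Then, for every $\beta>0$ and every bounded set $\mathcal B$, there is a $\gamma_0$ such that Algorithm 3.1 converges to a KKT point for all $\gamma\ge\gamma_0$ and all $w^0\in\mathcal B$.*

*Proof.* Let $w^*$ be a KKT point. Choose $r>0$ such that

$$36\big(\|x^0-x^*\|^2+\beta^{-2}\|\mu^0-\mu^*\|^2\big)\le r^2\qquad\text{for all }w^0\in\mathcal B .$$

Add the constraints $\|x_i-x_i^*\|\le r+1$ to the $f_i$. The modified problem is globally subanalytic and has the KKT point $w^*$. By Theorem 4.9, for all large $\gamma\ge1$ its iterates converge and satisfy $\|x^k-x^*\|\le r$. The added constraints are therefore inactive at all iterates and at the limit. So these are the iterates of the original problem, and their limit is one of its KKT points. □

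## 7 Final Remarks

A constant proximal term is enough to make the sequential multi-block ADMM converge on every semialgebraic convex problem with a KKT point. The proximal-point viewpoint of [3] thus survives the loss of self-adjointness in this class, although it does not survive for all convex problems.

The result has two limitations. First, the constant in Proposition 4.1 is obtained by contradiction, so we have no formula for $\gamma_0$. By Remark 5.3, any such formula must involve the objective. Second, the proof uses finite dimension in an essential way, and its constants need not stay bounded under mesh refinement. Explicit thresholds for semidefinite programs, and mesh-independent thresholds for discretized problems, remain to be found.
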